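# Hardness of Selecting Interconnections in Composite Systems for Strong Structural Controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns $k$ structurally identical linear time invariant subsystems, where any state of one subsystem may be linked to any state of another. Moothedath, Chaporkar and Belur showed that a smallest set of links giving controllability for *almost all* parameter values can be found in polynomial time. We show that, unless P = NP, their result cannot be extended to *all non-zero* parameter values, that is, to strong structural controllability. For every fixed $k\ge2$ and a single input, it is NP-hard to distinguish instances in which the stronger guarantee costs no additional link from instances in which no set of links provides it. Even when a feasible set of links is supplied, the minimum is NP-hard to approximate within $n_T^{1-\varepsilon}$ for any fixed $\varepsilon\in(0,1)$, where $n_T$ is the total number of states. A factor $2n_T$ is then attainable. Feasibility remains NP-complete for every fixed number of inputs, even if the designer chooses the input pattern. The hard subsystems have both zero and non-zero diagonal entries. With a single input and no zero diagonal entry, feasibility is decidable in polynomial time.

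## I. Introduction

Large networks are often assembled from many units of one design. The pattern of influences inside a unit is known, while the strengths of these influences vary from unit to unit. Communication between units is costly, so one wants to make the network controllable with few links, using only the pattern.

Moothedath, Chaporkar and Belur [1] solved this problem for structural controllability [2]. Their algorithm returns a minimum set of interconnections, and the resulting system is controllable outside a set of parameter values of measure zero. Strong structural controllability [3] allows no exceptional values.

In this paper we ask whether the algorithm of [1] has a counterpart, exact or approximate, with this stronger guarantee. We keep the model of [1]: the subsystems are structurally identical, every interconnection is permitted, and all interconnections have the same cost.

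### A. Problem Formulation

Let $S_1,\dots,S_k$ be subsystems with a common pattern $\bar A_s\in\{0,\star\}^{n_s\times n_s}$. Put $n_T=kn_s$, and let $\bar B\in\{0,\star\}^{n_T\times m}$. The composite system $\dot x=Ax+Bu$ has state pattern

$$\bar A=\begin{bmatrix}\bar A_s&\bar E_{12}&\cdots&\bar E_{1k}\\ \bar E_{21}&\bar A_s&\cdots&\bar E_{2k}\\ \vdots&&\ddots&\vdots\\ \bar E_{k1}&\bar E_{k2}&\cdots&\bar A_s\end{bmatrix}.$$

Each $\star$ in a matrix $\bar E_{ij}$ is an *interconnection*, and a choice of these matrices is a *design*. A *realization* replaces every $\star$, including those of the interconnections, by a non-zero real number.

**Definition I.1.** The pair $(\bar A,\bar B)$ is *structurally controllable* if some realization is controllable. It is *strongly structurally controllable* if every realization is controllable. In the latter case we call the design *strong*.

Let $I^\star$ be the least number of interconnections giving structural controllability. This is the quantity computed in [1].

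**Problem I.2.** Given $k$, $\bar A_s$ and $\bar B$, find a strong design with the fewest interconnections.

We denote the optimum by $I^{\rm s}$, with $I^{\rm s}=\infty$ if there is no strong design. Clearly $I^{\rm s}\ge I^\star$. Adding an interconnection can destroy a strong design, so feasibility cannot be tested by including all interconnections.

### B. Related Work, Motivation and Contributions

*Structural Framework:* The algorithm of [1] takes $O(n_T^3)$ time. Unrestricted edge addition to a single system is also solvable in polynomial time [4]. The problem becomes NP-hard when the neighbours of each subsystem are constrained [5], or when links come from a prescribed set with costs [6]. Both of these variants have 2-approximation algorithms.

*Strong Structural Framework:* Graph criteria for a given pattern appear in [3], [7], [8], and the case of one actuated state is studied in [9]. The closest hardness results known to us concern minimizing the number of inputs [10], [11]. There the number of inputs is unbounded and a feasible solution always exists. Other work treats modifications of the input pattern [12], rules for composing controllable networks [13], [14], and edge additions that preserve controllability bounds [15]. We know of no earlier hardness result for Problem I.2.

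Our proofs use two existing ideas. One is the removal process known as zero forcing [8], [11]. The other, familiar from the jump number of a partial order, is that the matching edges of an alternating cycle cannot all join consecutive elements of a linear extension [16].

*Motivation:* A designer who does not know the parameters cannot check that they avoid the exceptional set. Since a given design can be tested efficiently, one might expect to remove that set by paying a moderate number of extra links.

Our contributions, for every fixed $k\ge2$, are as follows.

- With a single input, it is NP-hard to distinguish $I^{\rm s}=I^\star$ from $I^{\rm s}=\infty$ (Theorem III.9(a)).
- With a single input and a strong design supplied, it is NP-hard to distinguish $I^{\rm s}=I^\star$ from $I^{\rm s}>n_T^{1-\varepsilon}I^\star$ (Theorem III.9(b)). The exponent is best possible (Theorem III.10).
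- Feasibility is NP-complete for every fixed number of inputs, whether $\bar B$ is prescribed or chosen by the designer (Theorems III.9 and IV.1).

Section II recalls the graph criteria. Section III gives the construction and proves the single-input results. Section IV contains an example, two tractable cases and the extension to several inputs. Section V concludes.

## II. Review of Required Graph Theoretic Results

The system digraph has a vertex for each state and each input. It has an edge $(x_i,x_j)$ if $\bar A_{ji}=\star$, and an edge $(u_i,x_j)$ if $\bar B_{ji}=\star$. If $(v,w)$ is an edge, then $w$ is a *successor* of $v$. A state with a loop is its own successor.

A strongly connected component (SCC) is *non-top linked* if no edge from another SCC enters it. A pattern is *structurally cyclic* if its states can be covered by disjoint cycles, with loops counted as cycles.

**Proposition II.1** ([1, Section IV-B]). Let $k\ge2$, let $\bar A_s$ be structurally cyclic, and let a single input actuate one state. Then $I^\star$ is the number of non-top linked SCCs of the $k$ unconnected subsystems that do not contain the actuated state.

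**Proposition II.2** ([3], in the form given in [7]). A pair $(\bar A,\bar B)$ is strongly structurally controllable if and only if every non-empty set $W$ of states satisfies both of the following conditions.

- **(C0)** Some vertex has exactly one successor in $W$.
- **(C1)** If every state of $W$ has a successor in $W$, then some vertex outside $W$ has exactly one successor in $W$.

Here a vertex may be a state or an input. Condition (C0) excludes an uncontrollable zero eigenvalue, and (C1) excludes uncontrollable non-zero eigenvalues.

Both conditions can be tested by *peeling*. Start with $W$ equal to the set of all states, and remove states one at a time by the following rules.

- **(R0)** Remove the only successor in $W$ of some vertex.
- **(R1)** Remove a state that has no successor in $W$.
- **(R2)** Remove the only successor in $W$ of some vertex outside $W$.

If (C0) holds for all sets, then (R0) applies until $W$ is empty. If (C1) holds for all sets, then (R1) or (R2) applies until $W$ is empty. Conversely, a peeling that removes every state proves the corresponding condition: for any given set, consider the step that removes its first member. Thus the existence of a strong design is in NP.

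In a peeling by (R1) and (R2), the *frontier* is the set of vertices outside $W$ that have a successor in $W$. Rule (R1) adds no vertex to the frontier. Under (R2), the vertex that triggers the rule leaves the frontier permanently, and only the removed state can join it. Hence **the frontier never has more than $m$ vertices**.

## III. Construction and Results

We first show that (C1) arranges the components of a single-input system in series. We then introduce three small components on which (C0) restricts the possible arrangements. Finally, we encode satisfiability in these restrictions.

A *part* is a set of states inducing a strongly connected digraph with at least one edge. A *shortcut* of a path is an edge from one of its vertices to a vertex two or more places further along it.

**Definition III.1.** A *chain* is a sequence $K_1,\dots,K_p$ of disjoint parts together with a path $P=P_1\cdots P_p$, where $P_j$ is a non-empty path in $K_j$, such that:

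1. $P_j$ has no shortcut and contains every state of $K_j$ that has a loop;
2. every edge from a part to a later part is an edge of $P$.

The first and last states of $P_j$ are the *entry* and *exit* of $K_j$. An edge from a part to an earlier part is *backward*. In a single-input system, a chain is *complete* if its parts cover all states and the entry of $K_1$ is the only successor of the input.

**Lemma III.2.** Suppose that a single-input system satisfies (C1) and that its states are partitioned into parts. Then these parts can be ordered to form a complete chain.

*Proof.* Peel by (R1) and (R2), and let $P$ list the states removed by (R2). The frontier can contain only the latest member of $P$, or the input before $P$ begins. When (R2) is applied, the removed state is the only remaining successor of that vertex. Hence $P$ is a path without shortcuts. It contains every state with a loop, since (R1) cannot remove such a state.

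Consider the moment just before a part $K$ loses its first state $w$. Since $w$ has a successor in $K$, it is removed by (R2). Thus exactly one edge enters $W$ at this moment, and it runs from outside $K$ to $w$.

A partly removed part would, by strong connectivity, contain another edge entering $W$. So no part is partly removed at this moment, and the parts are removed one after another. Any edge into $K$ from an earlier part or from the input enters $W$, so it is the edge used to remove $w$. This gives property 2 and completeness. ∎

We use three kinds of parts, called *blocks*.

| Block | Spanning cycle | Other edges |
|---|---|---|
| cell | a loop on one state | none |
| switch | $c_0c_1c_2c_3c_4c_5c_0$ | $(c_0,c_4)$, $(c_4,c_2)$, and loops at $c_0,c_1,c_2,c_4$ |
| barrier | $d_0d_1d_2d_3d_0$ | $(d_0,d_2)$, $(d_2,d_0)$ |

We write $K[i]$ for the state $c_i$ or $d_i$ of a block $K$. A *block digraph* is a system digraph whose states are partitioned into induced blocks. Edges between different blocks are arbitrary.

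**Lemma III.3.** In a chain, every switch is traversed in one of two ways:

$$\text{mode 0: } c_1c_2c_3c_4c_5c_0,\qquad\qquad \text{mode 1: } c_2c_3c_4c_5c_0c_1.$$

Neither of these paths has a shortcut.

*Proof.* The path in the switch contains $c_0,c_1,c_2,c_4$. If $c_1$ is an interior vertex, then $c_0c_1c_2$ are consecutive. In that case $(c_4,c_2)$ is a shortcut if $c_4$ comes before them, and $(c_0,c_4)$ is a shortcut if $c_4$ comes after them.

So $c_1$ is first or last. If it is first, each next state is forced until $c_0$ is reached, giving mode 0. If it is last, each preceding state is forced until $c_2$ is reached, giving mode 1. In both orders, every edge off the path is a loop or leads to an earlier state. ∎

The next lemma is a converse to Lemma III.2.

**Lemma III.4.** Let a single-input block digraph have a complete chain whose path uses only $d_0$ in each barrier. Let $K$ be the first block meeting a non-empty set $W$ of states, and suppose that every state of $W\cap K$ has a successor in $W$.

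Then some vertex outside $W$ has exactly one successor in $W$. It can be chosen to be the input, a state of $K$, or a state of the block preceding $K$. In particular, (C1) holds.

*Proof.* If $K$ is a barrier, the successors of $d_1,d_2,d_3$ lie in $K$ or in earlier blocks. Thus $d_0\notin W$ would imply, in turn, $d_3,d_2,d_1\notin W$, which is impossible. If $K$ is a cell or a switch, then $P$ covers it. In every case $P$ meets $W\cap K$.

Let $w$ be the first state of $P$ in $W$. Let $v$ be its predecessor on $P$, or the input if $w$ begins $P$. Then $v\notin W$. Every other successor of $v$ lies in a block before $K$ or precedes $w$ on $P$, and so is not in $W$. ∎

To study (C0), let $\sigma(v)$ be the state following $v$ on the spanning cycle of its block. Define an auxiliary digraph $\Delta$ on the states, with arcs

$$v\Rightarrow w\quad\text{if } v\ne w \text{ and } (v,\sigma(w)) \text{ is an edge}.$$

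The arcs inside a switch are

$$c_2\Rightarrow c_1,\quad c_4\Rightarrow c_1,\quad c_1\Rightarrow c_0,\quad c_0\Rightarrow c_3,\quad c_0\Rightarrow c_5,\quad c_4\Rightarrow c_3.$$

Those inside a barrier are $d_0\Rightarrow d_1$ and $d_2\Rightarrow d_3$.

If $\Delta$ is acyclic, then (C0) holds. Indeed, some $v\in\sigma^{-1}(W)$ has no arc into $\sigma^{-1}(W)$, and then $\sigma(v)$ is its only successor in $W$.

An edge between two blocks of a chain is *critical* if it starts at an exit and ends either at an entry or at the state $c_2$ of a switch.

**Lemma III.5.** Suppose that a backward critical edge runs from $K_j$ to $K_i$, and that none of $K_i,\dots,K_j$ is a barrier. Then $\Delta$ has a cycle inside $K_i\cup\dots\cup K_j$ containing the exits of $K_i$ and $K_j$.

*Proof.* Write $f_l$ for the exit of $K_l$. By Lemma III.3, the entry of each of these blocks is $\sigma(f_l)$. The edges of $P$ therefore give $f_i\Rightarrow f_{i+1}\Rightarrow\dots\Rightarrow f_j$.

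If the critical edge ends at the entry of $K_i$, it gives $f_j\Rightarrow f_i$. Otherwise it ends at $c_2$ of a switch in mode 0, and $f_j\Rightarrow c_1\Rightarrow c_0=f_i$. ∎

**Lemma III.6.** In a block digraph with any number of inputs, let $T$ be a barrier and $Z$ a union of other blocks. Suppose that:

- exactly one edge enters $T\cup Z$ from outside, and it ends at a state $e\in T$;
- exactly one edge enters $Z$ from outside, and it starts at a state $f\in T$.

If $\Delta$ has a cycle $\Gamma$ inside $Z$, then some set $W\supseteq\sigma(\Gamma)$ violates (C0) or (C1).

*Proof.* **Case (a):** $\Delta$ has a path inside $T$, possibly of length zero, from $\sigma^{-1}(e)$ to $f$. Up to the symmetry $d_i\mapsto d_{i+2 \bmod 4}$, there are three possibilities.

| $(e,f)$ | $W$ | Successors in $W$ of the states of $T\setminus W$ |
|---|---|---|
| $(d_0,d_3)$ | $Z\cup\{d_1,d_2,d_3\}$ | $d_0$ has two |
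| $(d_1,d_0)$ | $Z\cup\{d_0,d_3\}$ | $d_1$ has none, $d_2$ has two |
| $(d_1,d_1)$ | $Z\cup\{d_0,d_2,d_3\}$ | $d_1$ has two |

In each row, every state of $W$ has a successor in $W$. Since $e\notin W$, no vertex outside $T\cup Z$ has one. Hence $W$ violates (C1).

**Case (b):** There is no such path. Let $U$ consist of the states from which $\Gamma$ can be reached by a path of $\Delta$ inside $T\cup Z$, and put $W=\sigma(U)$. The only arc from $T$ to $Z$ starts at $f$. So $\sigma^{-1}(e)\notin U$, and $e\notin W$. Again no vertex outside $T\cup Z$ has a successor in $W$.

By the definition of $U$, no state of $(T\cup Z)\setminus U$ has a successor in $W$. Each $v\in U$ has an arc to some $w\in U$, and so has the two successors $\sigma(v),\sigma(w)\in W$. Hence $W$ violates (C0). ∎

We now describe the reduction from 3-SAT [17]. Let $\varphi$ have three literal occurrences in each clause. Let $V$ consist of all these occurrences and one further element $z$. Define two digraphs on $V$:

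- $H_0$ has edges in both directions between occurrences of complementary literals;
- $H_1$ has a cycle $z\,v_1v_2v_3\,z$ for each clause, where $v_1,v_2,v_3$ are its occurrences.

A partition $(V_0,V_1)$ of $V$ is *good* if $H_0[V_0]$ and $H_1[V_1]$ are acyclic. The partition with $V_0=\{z\}$ is always good. A partition with $z\in V_1$ is good exactly when $V_0$ meets every clause and contains no complementary pair. Therefore

$$\varphi\text{ is satisfiable}\iff\text{some good partition has } z\in V_1.\tag{1}$$

Fix an integer $L\ge1$. Put $\ell_z=L$, and $\ell_v=1$ for $v\neq z$. The digraph $X$ has, for each $v\in V$, two cells $s_v,t_v$ and switches $R_v,G_v^0,\dots,G_v^{\ell_v}$. Its edges between blocks are:

- **(E1)** $(s_v,G_v^0[1])$ and $(G_v^0[1],t_v)$, for $v\in V$;
- **(E2)** $(R_v[1],t_v)$ and $(G_v^j[1],G_v^{j-1}[2])$, for $v\in V$ and $1\le j\le\ell_v$;
- **(E3)** $(s_v,G_w^0[0])$ for $(v,w)\in H_0$, and $(G_v^0[2],t_w)$ for $(v,w)\in H_1$.

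The *locked* version of $X$ has one more cell $y$ and the edge $(y,G_z^L[2])$.

**Lemma III.7.** Suppose that a chain contains all blocks of a copy of $X$, and that no critical edge between two of these blocks is backward. If $\varphi$ is unsatisfiable, then $X$ is not locked, and $G_z^0,\dots,G_z^L$ are all in mode 0.

*Proof.* By property 2 of a chain, every critical edge between these blocks is on $P$. Let $V_i$ be the set of $v$ for which $G_v^0$ is in mode $i$.

For $v\in V_0$, the edge $(s_v,G_v^0[1])$ is critical, so $s_v$ immediately precedes $G_v^0$. If $(v,w)\in H_0[V_0]$, the edge from $s_v$ to $G_w^0$ is then not on $P$. It is backward, so $G_w^0$ precedes $G_v^0$. Thus $H_0[V_0]$ is acyclic.

For $v\in V_1$, the edge $(G_v^0[1],t_v)$ is critical, so $G_v^0$ immediately precedes $t_v$. If $(v,w)\in H_1[V_1]$, the edge from $G_v^0$ to $t_w$ is backward, so $t_w$ precedes $t_v$. Thus $H_1[V_1]$ is acyclic. By (1), $G_z^0$ is in mode 0.

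If $G_z^j$ is in mode 1 for some $j\ge1$, then its edge to $G_z^{j-1}[2]$ is critical and lies on $P$. This puts $G_z^{j-1}$ in mode 1. By induction, all the switches $G_z^j$ are therefore in mode 0. In the locked version, the critical edge $(y,G_z^L[2])$ would put $G_z^L$ in mode 1, a contradiction. ∎

For the other direction, fix a good partition, with $z\in V_1$ if $X$ is locked. Divide the blocks of $X$ into *runs*, listed in four groups.

1. For $v\in V_0$, take $(R_v,t_v)$, with $R_v$ in mode 1.
2. For $v\in V_1$, take $(G_v^{\ell_v},\dots,G_v^0,t_v)$, with all switches in mode 1. If $X$ is locked, prefix the run of $z$ by $y$. List $w$ before $v$ whenever $(v,w)\in H_1[V_1]$.
3. For $v\in V_0$, take $(s_v,G_v^0)$, with $G_v^0$ in mode 0. List $w$ before $v$ whenever $(v,w)\in H_0[V_0]$.
4. Make each remaining block a run by itself, with all switches in mode 0. List $G_v^j$ before $G_v^{j+1}$.

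Consecutive blocks of a run are joined, exit to entry, by an edge of $X$. Every other edge of $X$ between blocks leads to an earlier run. Indeed:

- an unused edge of (E1) goes from group 4 to group 2, or from group 3 to group 1;
- an unused edge of (E2) starts in group 4 and ends in an earlier group or earlier in group 4;
- an edge of (E3) goes to an earlier group, or is covered by the order chosen in group 2 or 3.

If $z\in V_1$, there are exactly $3|V|$ runs.

**Lemma III.8.** Let a single-input block digraph consist of copies of $X$ and further cells and barriers. Suppose that it has a complete chain such that:

- $P$ traverses every run of every copy without interruption and in the stated modes;
- $P$ uses only $d_0$ in each barrier, and no edge between blocks is incident with $d_1$ or $d_3$;
- every edge between two non-barrier blocks belongs to $P$ or to a copy of $X$.

Then $\Delta$ is acyclic, and the system is strongly structurally controllable.

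*Proof.* We successively discard states that lie on no cycle of $\Delta$. In a barrier, $d_1,d_3$ have no outgoing arcs and $d_0,d_2$ have no incoming arcs, so we discard all barriers. In a switch, $c_3,c_5$ now have no outgoing arcs and $c_2,c_4$ have no incoming arcs, so we discard these too.

In a switch in mode 1, the state $c_0$ now has no outgoing arc and is discarded. In a switch in mode 0, the state $c_1$ has a remaining incoming arc only if the switch is some $G_v^j$ and the arc comes from $G_v^{j+1}[1]$. In that case $G_v^{j+1}$ is also in mode 0. So the states $c_1$ of all switches in mode 0 can be discarded, in decreasing order of $j$.

Only exits remain. An arc between two exits corresponds to an edge from an exit to an entry. No edge of (E3) has this form, because $c_0$ is never an entry and $c_2$ is never an exit. The other edges of $X$ have this form only when they join consecutive blocks of a run. Thus every remaining arc comes from $P$ and leads to a later block.

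Hence $\Delta$ is acyclic and (C0) holds. Lemma III.4 gives (C1). ∎

We can now prove the main result.

**Theorem III.9.** Fix $k\ge2$ and $\varepsilon\in(0,1)$. Consider Problem I.2 with $\bar A_s$ structurally cyclic and a single input that actuates one state.

**(a)** It is NP-hard to distinguish $I^{\rm s}=I^\star$ from $I^{\rm s}=\infty$. In particular, deciding whether a strong design exists is NP-complete.

**(b)** Even if a strong design is supplied with the instance, it is NP-hard to distinguish $I^{\rm s}=I^\star$ from $I^{\rm s}>n_T^{1-\varepsilon}I^\star$.

In both reductions, the lower bound in the second alternative persists if $\bar B$ is replaced by any other single column.

*Proof.* The subsystem consists of $X$, a barrier $T$ and a cell $r$. Add the edge $(r,T[0])$, and edges from every state of $X$ to both $T[0]$ and $T[2]$. The input actuates $r$ in $S_1$.

The subsystem is structurally cyclic, and its SCCs are its blocks. The non-top linked SCCs are $r$ and the blocks $s_v,R_v,G_v^{\ell_v}$, with $y$ replacing $G_z^L$ in the locked version. Proposition II.1 gives

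$$I^\star=k(3|V|+1)-1.\tag{2}$$

**Step (i): constructing designs.** Take a good partition, with $z\in V_1$ if $X$ is locked. In each subsystem, put $(r,T)$ before the runs of $X$ as an additional run, with $T$ entered and left at $d_0$. List the first runs of $S_1,\dots,S_k$, then their second runs, and so on. Join the last exit of each run to the first entry of the next.

Since $k\ge2$, each new edge is an interconnection. The order of runs within each subsystem is preserved, so every edge between blocks that is not on the resulting path is backward. Lemma III.8 shows that the design is strong.

If $\varphi$ is satisfiable, we can take $z\in V_1$. The design then has $k(3|V|+1)-1$ interconnections, so $I^{\rm s}=I^\star$. If $X$ is not locked, the choice $V_0=\{z\}$ gives a strong design for every $\varphi$, computable in polynomial time.

**Step (ii): the lower bound.** Let $\varphi$ be unsatisfiable, and consider a strong design for any single-column input pattern. Interconnections add no edge inside a block, so Lemma III.2 arranges the blocks in a complete chain. Let $T$ be its last barrier, and let $Z$ be the union of the later blocks.

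Consider the copy of $X$ in the same subsystem as $T$. Each of its blocks has at least two edges into $T$, while a block of a chain has at most one edge to later blocks. Hence this copy lies in $Z$.

A backward critical edge within this copy would give a cycle of $\Delta$ in $Z$, by Lemma III.5. Lemma III.6 would then contradict Proposition II.2. So Lemma III.7 applies: $X$ is not locked, and $P$ enters each of $G_z^1,\dots,G_z^L$ at $c_1$. No edge from another block of the same subsystem ends at these states. The design therefore has at least $L$ interconnections.

**Step (iii): parameters.** For (a), use the locked version with $L=1$.

For (b), use the unlocked version and supply the design with $V_0=\{z\}$. Repeat clauses until $|V|\ge104k^2$, and put $L=|V|^{\lceil2/\varepsilon\rceil}$. Then $n_s=20|V|+6L-1$, so $L\le n_T\le26kL$ and the reduction is polynomial. Also $n_T^\varepsilon\ge|V|^2$, and $I^\star<4k|V|$ by (2). For unsatisfiable $\varphi$,

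$$n_T^{1-\varepsilon}I^\star<\frac{26kL\cdot4k|V|}{|V|^2}\le L\le I^{\rm s}.\qquad∎$$

**Theorem III.10.** Given any strong design, one can find in polynomial time a strong design with at most $2n_T$ interconnections, and hence a $2n_T$-approximation for Problem I.2.

*Proof.* Return the empty design if it is strong. Otherwise $I^{\rm s}\ge1$. Peel the supplied system once by (R0) and once by (R1) and (R2). Each application of (R0) or (R2) uses one edge, so at most $2n_T$ edges are used. Delete all unused interconnections. Every step of both peelings remains valid, so the resulting design is strong. ∎

**Remark III.11.** On the instances of Theorem III.9, each condition alone is easy to meet. The empty design satisfies (C0), since its $\Delta$ is acyclic. For (C1), use the runs $(r,T)$, then all $(R_v,t_v)$, then all $(G_v^{\ell_v},\dots,G_v^0)$, and finally all $(s_v)$, with every switch in mode 1 and $y$ prefixed as before. By Lemma III.4, interleaving these runs gives (C1) with $I^\star$ interconnections. The hardness comes from having to protect the zero and non-zero eigenvalues with the same design.

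## IV. Illustrative Example, Special Cases and Multi-input Case

### A. Illustrative Example

Take a subsystem with seven states: a barrier $T$ and cells $s,t,t'$. Include the edges $(s,t)$ and $(s,t')$, and edges from each cell to $T[0]$ and $T[2]$. Let the input actuate $T[0]$ in $S_1$. For $k\ge2$, Proposition II.1 gives $I^\star=k$.

No strong design exists. As in Step (ii), the subsystem whose barrier comes last has its three cells after that barrier. Both $(s,t)$ and $(s,t')$ are critical, so both would have to lie on $P$, which is impossible.

The obstruction is a pole-zero cancellation. A barrier entered and left at $d_0$ has transfer function proportional to $\lambda^3/\chi(\lambda)$, where $\chi$ is its characteristic polynomial and $\chi(0)\ne0$. If $t$ precedes $s$ in the chain, then $(s,t)$ closes a feedback loop after the barrier. A suitable gain on this edge places a pole at the origin, where the barrier has a zero.

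### B. Special Cases

A system is strongly structurally controllable if an input starts a path without shortcuts through all states. In the order of this path, the controllability matrix of that input is triangular with non-zero diagonal. We use this observation twice.

*Self-damped Subsystems:* Suppose that every state has a loop, $k\ge2$, and there is one input. A strong design exists if and only if:

1. every SCC of the subsystem has a Hamiltonian path without shortcuts; and
2. the input actuates exactly one state, and this state starts a path without shortcuts in its subsystem whose vertex set no subsystem edge leaves.

For necessity, apply Lemma III.2 to the SCCs of the subsystems. The path $P$ contains all states, which gives condition 1. Its initial segment up to the first interconnection gives condition 2.

For sufficiency, use the path of condition 2 as the first run in every subsystem. Its vertex set is a union of SCCs. List the Hamiltonian paths of the other SCCs after it, in an order that makes all edges between them backward. Interleave the lists as in Step (i), beginning with the actuated subsystem.

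For a given starting state, each of these paths can be found greedily, because the current state must have at most one unvisited successor in the digraph concerned. Feasibility is therefore decidable in polynomial time. Thus, unless P = NP, Theorem III.9(a) requires some states without loops.

*Controller Canonical Form:* Let $\bar A_s$ be in controller canonical form, with the input at the last state of one subsystem. The path $x_{n_s},\dots,x_1$ has no shortcut. Joining its $k$ copies in series gives $I^{\rm s}=I^\star=k-1$.

### C. Multi-input Case

Additional inputs might allow a designer to avoid the series arrangement of Lemma III.2. We prevent this by keeping $m-1$ places of the frontier occupied.

**Theorem IV.1.** Fix $k\ge2$ and $m\ge2$. It is NP-hard to distinguish instances in which a specified $\bar B$, with $m$ inputs each actuating one state, admits a strong design from instances in which no $\bar B$ with $m$ columns does. Hence feasibility with $m$ inputs is NP-complete, whether $\bar B$ is prescribed or chosen by the designer.

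*Proof.* The subsystem consists of the locked $X$ with $L=1$, four barriers $T_1,\dots,T_4$, a set of $m-1$ cells called *hubs*, and $3|V|+3$ isolated cells called *relays*. Let $N$ be the set of its states other than the relays. Add edges:

- from every state of $X$ to $T_j[0]$ and $T_j[2]$, for $j=1,2,3$;
- from $T_4[0]$ and $T_4[2]$ to every state of $X$;
- from every state of $N$ to every hub;
- from every hub to every state of $N\setminus\{T_4[1]\}$.

The set $N$ is strongly connected. The specified inputs actuate the hubs and $T_1[0]$ of $S_1$.

**Step (i): a satisfying assignment gives a strong design.** Take a good partition with $z\in V_1$. Let *stage* $i$ list $T_1,T_2,T_3$, the $3|V|$ runs of $X$, and $T_4$, all from $S_i$. Between consecutive items insert one relay of $S_{i+1}$, with indices modulo $k$. Concatenate the $k$ stages and join consecutive items, entering and leaving every barrier at $d_0$. For $i<k$, also link each hub of $S_i$ to the corresponding hub of $S_{i+1}$. All the new edges are interconnections.

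After deleting the hubs and their inputs, the hypotheses of Lemmas III.4 and III.8 on the chain hold. Let $Y_i$ consist of stage $i$ and the hubs of $S_i$. The only edges between different sets $Y_i$ are the $m$ links from each to the next.

For (C1), let every state of a non-empty set $W$ have a successor in $W$. Take the least $i$ for which $W$ meets $Y_i$.

- If $W$ contains a hub of $S_i$, then the preceding hub or input lies outside $W$ and has exactly one successor in $W$.
- Otherwise, apply Lemma III.4 to $W$ with all hubs deleted. The first block meeting it lies in stage $i$, and the states of that block have no hub successors in $W$, so the lemma applies. The vertex it supplies also has no hub successor in $W$, and so works in the full digraph.

For (C0), let $Y_i^-$ be $Y_i$ without its state $T_4[1]$. If $W$ meets no $Y_i^-$, choose a state $T_4[1]\in W$. The corresponding $T_4[0]$ has exactly one successor in $W$. Otherwise take the least $i$ for which $W$ meets $Y_i^-$.

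- If $W$ contains a hub of $S_i$, the preceding hub or input again has exactly one successor in $W$.
- Otherwise, put $U=\sigma^{-1}(W\cap Y_i^-)$. By Lemma III.8, some $v\in U$ has no arc into $U$. This state is neither a hub nor $T_4[0]$, so all its successors lie in $Y_i^-$. Its only successor in $W$ is $\sigma(v)$.

Hence the design is strong.

**Step (ii): a strong design gives a satisfying assignment.** Take a strong design for any $\bar B$ with $m$ columns, and peel by (R1) and (R2). Fix a subsystem $S$. Below, $X$, the barriers and the hubs are those of $S$ unless stated otherwise. Let $D^-$ be the system digraph with these hubs deleted.

Let $T$ be the last of $T_1,T_2,T_3$ to lose its first state. All hubs are removed before this happens. Otherwise, just before the last hub is removed, the frontier would contain $m-2$ hubs and three barrier states.

Just before $T$ loses its first state, each hub has at least two successors in $W$. The hubs occupy $m-1$ places of the frontier, so the remaining frontier vertex triggers (R2). Exactly one edge of $D^-$ enters $W$ at this moment. Every state of $X$ has two edges into $T$, so all of $X$ is still in $W$.

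Consider the period from this moment until $X$ is exhausted. Throughout it, the hubs stay in the frontier, which has at most one other vertex. In particular, $T_4[0]$ and $T_4[2]$ cannot both have been removed. Every hub therefore has at least two successors in $W$ and never triggers (R2).

During this period, the peeling of $D^-$ thus has a frontier of at most one vertex, as in the proof of Lemma III.2. Apply that proof with the following parts: the non-hub blocks of $S$, the relays of the other subsystems, and the sets $N$ of the other subsystems. Whenever a part loses its first state, exactly one edge of $D^-$ enters $W$ and no part is partly removed. The parts removed during the period form a chain that begins with $T$, contains all blocks of $X$, and ends with one of them.

The other two of $T_1,T_2,T_3$ were started earlier, and $T_4$ cannot be completed during the period. The set $N$ of another subsystem cannot be completed either. It contains three states joined pairwise in both directions, namely one of its hubs and its states $T_1[0],T_1[2]$. Once exactly two of these are removed, both lie in the frontier. Hence every part of the chain after $T$ is a cell or a switch.

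Let $Z$ be the set of all states remaining when $T$ has been removed. Then $T$ and $Z$ satisfy the two edge hypotheses of Lemma III.6 in $D^-$. Suppose that a critical edge between two blocks of $X$ is backward. Lemmas III.5 and III.6 give a set that violates (C0) or (C1) in $D^-$ and contains at least two states of $X$. Each deleted hub has at least two successors in this set, so the violation persists in the full digraph. This is a contradiction.

Lemma III.7 now applies. Since $X$ is locked, $\varphi$ is satisfiable. Membership in NP follows from Section II, with $\bar B$ included in the certificate when it is not prescribed. ∎

## V. Conclusion

We examined whether the optimal interconnection algorithm of [1] can be strengthened from almost all realizations to all realizations. Unless P = NP, it cannot, already for two structurally identical subsystems and one input. Feasibility is NP-complete, and a supplied feasible design does not allow approximation within $n_T^{1-\varepsilon}$ (Theorem III.9), although it allows a factor $2n_T$ (Theorem III.10). Feasibility is also NP-complete for every larger fixed number of inputs (Theorem IV.1). Transposing the patterns gives the same statements for strong structural observability.

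These results treat the interconnection gains as uncertain, as the standard definition does. They do not settle the variant in which the designer fixes those gains numerically.
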